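\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ct}{\mathsf{H}}

\title{\LARGE \bf
A Short Convergence Proof of Data-enabled Policy Optimization
for the Linear Quadratic Regulator
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Data-enabled policy optimization (DeePO) solves the linear quadratic regulator (LQR) problem by projected gradient descent on one batch of data. Zhao, D\"{o}rfler and You proved its global convergence using a convex parameterization and a term-by-term estimate of the Hessian. In this paper, we derive their theorem from a single telescoping identity. The main observation is that this identity bounds the cost on a \emph{complex} ball of fixed radius around each policy in a sublevel set. The ball is a stability margin, and Cauchy's estimate turns the bound into a polynomial smoothness constant, so the Hessian is never computed. Completing a square in the same identity gives projected gradient dominance. The proof is self-contained, keeps the original stepsizes and iteration bound, and also yields a linear rate, with or without regularization.
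\end{abstract}

\section{Introduction}

The linear quadratic regulator (LQR) is the standard test of whether a data-driven method can find an optimal controller. Policy optimization (PO) approaches it by gradient descent on the feedback gain, which converges globally although the problem is nonconvex~\cite{fazel,bu,hu}. Building on the closed-loop parameterization of \cite{depersis}, Zhao, D\"{o}rfler and You~\cite{deepo} introduced data-enabled policy optimization (DeePO), where exact gradients come from one batch of persistently exciting data. Their main result \cite[Theorem 1]{deepo} says that the iterates stay in the initial sublevel set and are $\epsilon$-optimal after $\mathcal{O}(1/\epsilon)$ steps.

The proof in \cite{deepo} has three separate parts. \textit{Gradient dominance} is obtained by constructing an equivalent convex program and invoking a theorem of Sun and Fazel~\cite{sun}. \textit{Smoothness} is obtained by differentiating a Lyapunov equation twice and estimating each term. \textit{Feasibility} is obtained by cutting each step into small pieces inside an enlarged sublevel set.

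A second route is due to Kang, Zhao and You~\cite{kang}; see also \cite{kangyou}. For the covariance parameterization of \cite{adaptive}, and in the more general tracking setting, they rewrite DeePO as a preconditioned model-based gradient method and deduce a linear rate. This replaces the convex program by model-based gradient dominance, but the smoothness and feasibility arguments are still needed. In the model-based theory, explicit stepsizes come from a perturbation analysis of the state covariance~\cite{fazel} or from a Hessian formula~\cite{bu}. One can instead prove coercivity and appeal to compactness~\cite{hu}, which gives no formula for the stepsize. Can one obtain the quantitative theorem without any of these tools?

We show that one can. The cost is a rational function of the policy, so it makes sense for complex policies. The value matrix of a real policy remains a Lyapunov matrix for all nearby complex ones, and it shows that their cost is at most twice as large in modulus. A bounded holomorphic function has bounded derivatives, which settles smoothness. The same estimate keeps sublevel sets away from the stability boundary, which makes feasibility a matter of continuity.

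We are not aware of an earlier use of this complex estimate in PO for the LQR. The other ingredients are known, and we reprove them. The cost difference identity and the completion of the square are those of Fazel et al.~\cite{fazel}, adapted here to the projection. Rationality of the cost is noted in \cite{bu,hu}. Reusing a value matrix as a Lyapunov matrix is classical in policy iteration~\cite{hewer}. Descent within a sublevel set is a standard argument, see e.g.\ \cite{bhandari}, and the final scalar recursion is the one in \cite{deepo}.

Section \ref{sec:prob} sets up the problem, and Section \ref{sec:deepo} contains the whole proof. Section \ref{sec:reg} carries it over to regularized costs. Section \ref{sec:ex} examines the constants on an example, and Section \ref{sec:conc} concludes.

\textbf{Notation.} The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\rho(\cdot)$ is the spectral radius. For a matrix $D$ of full row rank, $\underline{\sigma}(D)>0$ is its least singular value and $D^{\dagger}=D^{\top}(DD^{\top})^{-1}$. For complex matrices, $\top$ is the transpose \emph{without} conjugation and $\ct$ is the conjugate transpose.

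\section{Problem Formulation}\label{sec:prob}

This section recalls the setting of \cite{deepo} and writes the cost in a form that allows complex policies.

\subsection{The model-based LQR problem}

The system is $x(t+1)=Ax(t)+Bu(t)$, with $x(t)\in\mathbb{R}^n$, $u(t)\in\mathbb{R}^m$ and $(A,B)$ controllable. Given $Q\succ0$, $R\succ 0$ and a random initial state with $\mathbb{E}[x(0)x(0)^{\top}]=I_n$, one seeks a feedback $u(t)=Kx(t)$ minimizing
$$
\mathbb{E}\sum_{t=0}^{\infty}\big(x(t)^{\top}Qx(t)+u(t)^{\top}Ru(t)\big).
$$

\subsection{Direct data-driven formulation}

In place of $(A,B)$, we are given $X_-,X_+\in\mathbb{R}^{n\times T}$ and $U_-\in\mathbb{R}^{m\times T}$ such that
\begin{equation}\label{equ:data}
X_+=[B~~A]D_-,\quad D_-:=\begin{bmatrix}U_-\\X_-\end{bmatrix},
\end{equation}
and $D_-$ has full row rank. Every gain can then be written as $K=U_-G$ with $X_-G=I_n$, and $A+BK=X_+G$~\cite{depersis}.

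Call $G\in\mathbb{C}^{T\times n}$ \textit{stabilizing} if $\rho(X_+G)<1$. This is an open condition. Put $W:=U_-^{\top}RU_-$ and
$$
Y_t(G):=\begin{bmatrix}Q^{1/2}\\W^{1/2}G\end{bmatrix}(X_+G)^t .
$$
For stabilizing $G$, let $\Sigma_G:=\sum_{t\geq0}(X_+G)^t(G^{\top}X_+^{\top})^t$ and $P_G:=\sum_{t\geq0}Y_t(G)^{\top}Y_t(G)$, and define
\begin{equation}\label{equ:cost}
J(G):=\Tr\{P_G\}=\Tr\{(Q+G^{\top}WG)\Sigma_G\}.
\end{equation}
Since $\operatorname{vec}\Sigma_G=(I-X_+G\otimes X_+G)^{-1}\operatorname{vec}I_n$, both $\Sigma_G$ and $J(G)$ are holomorphic on the set of stabilizing matrices.

On the feasible set
$$
\mathcal{S}_G:=\{G\in\mathbb{R}^{T\times n}\mid X_-G=I_n,~\rho(X_+G)<1\},
$$
$J(G)$ is the LQR cost of $K=U_-G$. Thus $J^*:=\inf_{\mathcal{S}_G}J$ is the optimal LQR cost. Write $q:=\underline{\sigma}(Q)$. On the sublevel set $\mathcal{S}_G(a):=\{G\in\mathcal{S}_G\mid J(G)\leq a\}$, the definitions give
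\begin{equation}\label{equ:bounds}
qI_n\preceq P_G\preceq aI_n,\quad \Sigma_G\succeq I_n,\quad \Tr\{\Sigma_G\}\leq a/q.
\end{equation}

Let $\Pi_{X_-}:=I_T-X_-^{\dagger}X_-$ be the orthogonal projector onto the kernel of $X_-$. Starting from $G^0\in\mathcal{S}_G$, DeePO iterates
\begin{equation}\label{equ:gd}
G^{k+1}=G^k-\eta\,\Pi_{X_-}\nabla J(G^k).
\end{equation}

\section{Convergence of data-enabled policy optimization}\label{sec:deepo}

We first compare two policies through a Hermitian matrix $M$. A lower bound on $M$ then gives gradient dominance, and an upper bound gives stability and smoothness.

\subsection{A telescoping identity}

For $G\in\mathcal{S}_G$, let $H_G:=W+X_+^{\top}P_GX_+\succeq W$. Splitting off the first term in the series for $P_G$ gives
\begin{equation}\label{equ:lyap}
P_G=Q+G^{\top}H_GG.
\end{equation}

\begin{lemma}\label{lem:id}
Let $G\in\mathcal{S}_G$ and $G'=G+\Delta\in\mathbb{C}^{T\times n}$. Put $\Phi:=X_+G'$ and
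$$
M:=\Delta^{\ct}H_GG+G^{\top}H_G\Delta+\Delta^{\ct}H_G\Delta .
$$
Then, for every $N\in\mathbb{N}$,
\begin{equation}\label{equ:id}
\begin{aligned}
&\sum_{t<N}\|Y_t(G')\|_F^2+\|P_G^{1/2}\Phi^N\|_F^2\\
&\qquad\qquad=J(G)+\sum_{t<N}\Tr\{(\Phi^t)^{\ct}M\Phi^t\}.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{equ:lyap}, both sides of
$$
Q+G'^{\ct}WG'+\Phi^{\ct}P_G\Phi=P_G+M
$$
equal $Q+G'^{\ct}H_GG'$. Multiply by $(\Phi^t)^{\ct}$ on the left and $\Phi^t$ on the right, take traces, and sum over $0\leq t<N$.
\end{proof}

If $G'$ is real and stabilizing, letting $N\to\infty$ yields
\begin{equation}\label{equ:diff}
J(G')-J(G)=\Tr\{M\Sigma_{G'}\}.
\end{equation}
As $\Sigma_{G'}\to\Sigma_G$ for $\Delta\to0$, we read off $\nabla J(G)=2H_GG\Sigma_G$.

\subsection{Optimality via completing a square}

Let $\nu:=\underline{\sigma}(R)\,\underline{\sigma}(D_-)^2>0$.

\begin{lemma}[\textbf{Projected gradient dominance}]\label{lem:pl}
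Every $G\in\mathcal{S}_G(a)$ satisfies
$$
J(G)-J^*\leq\frac{a}{4q\nu}\|\Pi_{X_-}\nabla J(G)\|^2 .
$$
\end{lemma}
\begin{proof}
Take any $G'=G+\Delta\in\mathcal{S}_G(a)$. By \eqref{equ:data}, its feasibility and cost depend only on $D_-G'$. We may therefore replace $\Delta$ by $D_-^{\dagger}D_-\Delta$, whose columns lie in the range of $D_-^{\top}$. Since $X_-\Delta=0$, we then have
\begin{equation}\label{equ:curv}
\Delta^{\top}W\Delta\succeq\underline{\sigma}(R)\Delta^{\top}D_-^{\top}D_-\Delta\succeq\nu\Delta^{\top}\Delta .
\end{equation}
Let $V:=\Pi_{X_-}H_GG$. Using $\Delta=\Pi_{X_-}\Delta$ and $H_G\succeq W$,
\begin{align*}
M&\succeq\Delta^{\top}V+V^{\top}\Delta+\nu\Delta^{\top}\Delta\\
&=\nu(\Delta+V/\nu)^{\top}(\Delta+V/\nu)-V^{\top}V/\nu .
\end{align*}
Hence $M\succeq-\|V\|^2I_n/\nu$, and \eqref{equ:diff} and \eqref{equ:bounds} give
$$
J(G)-J(G')\leq a\|V\|^2/(q\nu).
$$
Finally, $2V=\Pi_{X_-}\nabla J(G)\Sigma_G^{-1}$ with $\|\Sigma_G^{-1}\|\leq1$, and $J(G')$ can be taken arbitrarily close to $J^*$.
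\end{proof}

\subsection{Global convergence of DeePO}

The next lemma is the step that uses complex policies. Let
$$
h:=\|W\|+a\|X_+\|^2,\qquad \delta:=\frac{q}{5\sqrt{ah}} .
$$

\begin{lemma}[\textbf{Stability margin and smoothness}]\label{lem:smooth}
Let $G\in\mathcal{S}_G(a)$. Every $G'\in\mathbb{C}^{T\times n}$ with $\|G'-G\|\leq\delta$ is stabilizing and has $|J(G')|\leq2a$. Consequently, for all $Z\in\mathbb{R}^{T\times n}$,
$$
|\nabla^2J(G)[Z,Z]|\leq l(a)\|Z\|^2,\quad l(a):=100\,a^2h/q^2 .
$$
\end{lemma}
\begin{proof}
By \eqref{equ:bounds} and \eqref{equ:lyap}, we have $\|H_G\|\leq h$, $\|H_G^{1/2}G\|^2\leq a$ and $q\leq a$. Therefore
$$
\|M\|\leq2\delta\sqrt{ah}+\delta^2h=\frac{2q}{5}+\frac{q^2}{25a}\leq\frac q2 .
$$
Since $q\|\Phi^t\|_F^2\leq\|Y_t(G')\|_F^2$, the sum on the right of \eqref{equ:id} is at most half the sum on the left. It follows that
$$
\sum_{t\geq0}\|Y_t(G')\|_F^2\leq2J(G)\leq 2a .
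$$
In particular $\Phi^t\to0$, so $G'$ is stabilizing. Moreover $|J(G')|\leq2a$, because $|\Tr\{Y^{\top}Y\}|\leq\|Y\|_F^2$ for any complex matrix $Y$.

For $\|Z\|=1$, the function $z\mapsto J(G+zZ)$ is thus holomorphic and bounded by $2a$ on the disc $|z|<\delta$. By Cauchy's estimate, its second derivative at $0$ has modulus at most $2\cdot2a/\delta^2=l(a)$.
\end{proof}

Now fix $G^0\in\mathcal{S}_G$ and set $a:=J(G^0)$. As in \cite{deepo}, the theorem is stated in terms of a gradient dominance constant of degree one and a smoothness constant. We allow \emph{any} $\mu_0,l_0>0$ such that
\begin{equation}\label{equ:const}
\begin{aligned}
J(G)-J^*&\leq\mu_0\|\Pi_{X_-}\nabla J(G)\|_F,\\
\nabla^2J(G)[Z,Z]&\leq l_0\|Z\|_F^2
\end{aligned}
\end{equation}
for all $G\in\mathcal{S}_G(a)$ and all real $Z$ with $X_-Z=0$. Constants valid for the spectral norm also satisfy \eqref{equ:const}. Since $(J(G)-J^*)^2\leq a(J(G)-J^*)$, Lemmas \ref{lem:pl} and \ref{lem:smooth} show that one admissible choice is
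\begin{equation}\label{equ:explicit}
\mu_0=\frac{a}{2\sqrt{q\nu}},\qquad l_0=\frac{100a^2}{q^2}\big(\|W\|+a\|X_+\|^2\big),
\end{equation}
where $\|W\|\leq\|R\|\|U_-\|^2$.

\begin{theorem}[\textbf{Global convergence}]\label{thm:conv}
Let $G^0\in\mathcal{S}_G$, $a=J(G^0)$ and $0<\eta<2/l_0$. Then all iterates of \eqref{equ:gd} lie in $\mathcal{S}_G(a)$, and for each $\epsilon>0$ we have $J(G^k)-J^*\leq\epsilon$ whenever
\begin{equation}\label{equ:kk}
k\geq\frac{2\mu_0^2}{\epsilon(2\eta-l_0\eta^2)} .
\end{equation}
In addition, with $c:=\eta-l_0\eta^2/2$, for all $k\in\mathbb{N}$
\begin{equation}\label{equ:linear}
J(G^k)-J^*\leq(a-J^*)\exp(-4q\nu ck/a).
\end{equation}
\end{theorem}
\begin{proof}
For $G\in\mathcal{S}_G(a)$, put $Z:=\Pi_{X_-}\nabla J(G)$ and $G_s:=G-sZ$, so that $X_-G_s=I_n$ for all $s$. We claim that
\begin{equation}\label{equ:descent}
G_\eta\in\mathcal{S}_G(a),\qquad J(G_\eta)\leq J(G)-c\|Z\|_F^2 .
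\end{equation}
We may assume $Z\neq0$. Let $\tau$ be the supremum of those $s\in[0,\eta]$ for which the segment from $G$ to $G_s$ lies in $\mathcal{S}_G(a)$. The derivative of $J(G_s)$ at $s=0$ is $-\|Z\|_F^2<0$, so $\tau>0$. Being a limit of points of $\mathcal{S}_G(a)$, the matrix $G_\tau$ is stabilizing by Lemma \ref{lem:smooth}. Taylor's theorem and \eqref{equ:const} give
$$
J(G_\tau)\leq J(G)-\tau(1-l_0\tau/2)\|Z\|_F^2<a .
$$
By continuity, $G_s\in\mathcal{S}_G(a)$ for all $s$ near $\tau$. This forces $\tau=\eta$ and proves \eqref{equ:descent}.

By induction, all $G^k$ lie in $\mathcal{S}_G(a)$, and $e_k:=J(G^k)-J^*$ satisfies $e_k-e_{k+1}\geq ce_k^2/\mu_0^2$. If $e_k>0$, then for $j<k$
$$
\frac1{e_{j+1}}-\frac1{e_j}\geq\frac{e_j-e_{j+1}}{e_j^2}\geq\frac{c}{\mu_0^2}.
$$
Hence $e_k\leq\mu_0^2/(ck)$ for $k\geq1$, which is at most $\epsilon$ under \eqref{equ:kk}. Combining \eqref{equ:descent} with Lemma \ref{lem:pl} instead gives $e_{k+1}\leq(1-4q\nu c/a)e_k$, and \eqref{equ:linear} follows.
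\end{proof}

For $\eta\leq1/l_0$, the first assertion is \cite[Theorem 1]{deepo}. Compared with the proof there, Lemma \ref{lem:pl} takes the place of the convex program, its equivalence and convexity lemmas, and the theorem of \cite{sun}. Lemma \ref{lem:smooth} takes the place of the Hessian formula and the appendix that estimates it. Compared with the route of \cite{kang,kangyou}, we need no passage to model-based coordinates, no coercivity or compactness, and no imported property of the LQR cost. Neither the Riccati equation nor the existence of a minimizer is used. The price of Cauchy's estimate is the unoptimized factor $100$ in \eqref{equ:explicit}. It does not restrict Theorem \ref{thm:conv}, which applies equally to the best constants in \eqref{equ:const}.

\section{DeePO for the regularized LQR}\label{sec:reg}

Let $\Pi_{D_-}:=I_T-D_-^{\dagger}D_-$. The two regularized costs of \cite[Section IV]{deepo}, in the trace form used in their convex programs, are
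$$
J_S(G):=J(G)+\Tr\{G^{\top}SG\Sigma_G\}
$$
with $S=\lambda\Pi_{D_-}$ for certainty-equivalence and $S=\lambda I_T$ for robustness. One statement covers both.

\begin{theorem}[\textbf{Regularized convergence}]\label{thm:reg}
Let $S\succeq\lambda\Pi_{D_-}$ with $\lambda>0$. Then Theorem \ref{thm:conv} and the choice \eqref{equ:explicit} hold for $J_S$ and its infimum over $\mathcal{S}_G$, with $W$ replaced by $W+S$ and $\nu$ by $\min\{\nu,\lambda\}$.
\end{theorem}
\begin{proof}
The cost $J_S$ is \eqref{equ:cost} with $W+S$ in place of $W$. The particular form of $W$ was used only to reach \eqref{equ:curv}. If $X_-v=0$, then
\begin{align*}
v^{\top}(W+S)v&\geq\nu\|(I_T-\Pi_{D_-})v\|^2+\lambda\|\Pi_{D_-}v\|^2\\
&\geq\min\{\nu,\lambda\}\|v\|^2 .
\end{align*}
Thus $\Delta^{\top}(W+S)\Delta\succeq\min\{\nu,\lambda\}\Delta^{\top}\Delta$ holds without modifying $\Delta$, and the remaining steps are unchanged.
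\end{proof}

\section{An example}\label{sec:ex}

We have specified $\mu_0$ and $l_0$ by their defining inequalities, rather than by the closed forms displayed inside the proofs of \cite{deepo}. A scalar example shows why. Take $A=0$, $B=Q=R=1$, $X_-=[1~~0]$ and $U_-=X_+=[b~~d]$ with $d>0$. A policy $G=[1~~g]^{\top}$ has gain $K=b+dg$, and for $|K|<1$
$$
J=\frac{1+K^2}{1-K^2},\quad
\frac{\partial J}{\partial g}=\frac{4dK}{(1-K^2)^2},\quad
\frac{\partial^2J}{\partial g^2}=\frac{4d^2(1+3K^2)}{(1-K^2)^3}.
$$
Here $J^*=1$, and $J=3$ at $K=1/\sqrt2$.

First let $b=1$ and $d\to0$ with $K=1/\sqrt2$ fixed. The projected gradient tends to zero while $\underline{\sigma}(U_-)\geq1$. So the bound on $\mu_0$ through $\underline{\sigma}(U_-)$ in the proof of \cite[Lemma 4]{deepo} cannot hold as printed. A measure of joint excitation such as $\underline{\sigma}(D_-)$ is needed.

Next let $b=0$ and $d=1$. At $K=1/\sqrt2$ the second derivative is $80$, whereas the last display in the appendix of \cite{deepo} evaluates to $78$. Neither slip affects the statements of the two lemmas concerned, as \eqref{equ:explicit} shows. Finally, as $K\to1$ the second derivative is asymptotic to $2J^3$, so the cubic growth of $l(a)$ in $a$ cannot be improved.

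\section{Conclusion}\label{sec:conc}

The global convergence of DeePO follows from one telescoping identity. For real policies, it gives the gradient and projected gradient dominance. For complex policies, it gives a stability margin and, through Cauchy's estimate, the smoothness constant. It would be interesting to see whether the same device shortens the perturbation arguments for adaptive DeePO~\cite{adaptive}, where the data change at every step.

\end{document}
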